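# The value of regeneration in unbiased stopping rules for Monte Carlo methods of martingale difference type

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu and Kawai remove the bias of a sequential stopping rule by regenerating part of the simulation from an earlier state. We ask how many samples a regeneration is worth. We consider procedures that are exactly unbiased for every $[0,1]$-valued sequence with constant conditional mean and that aim at the sample size $n$ required for a given precision. Near an iid law with skewness $\gamma$ and kurtosis $\kappa$, the least regret without regeneration is $(\kappa-\gamma^2-1)\log n+O(1)$. With $r\ge1$ regenerations scheduled in advance, it is
$$(r+1)\log(1+1/r)\,(\kappa-\gamma^2-1)+2\gamma^2+o(1).$$
One explicit rule attains both values. Unlimited data-dependent regeneration improves on a single regeneration by a factor of at most $2\log2$, yet no finite number of regenerations removes the cost of martingale dependence entirely.

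## 1 Introduction

A Monte Carlo simulation that stops when it appears precise enough generally returns a biased average. This matters whenever its output is averaged again, because the bias survives while the noise does not.

For iid samples, sequential rules have long been known to be efficient to first order [4]; see [20] for a review. Their second-order cost, the regret, is bounded in the minimum-risk problem of Robbins [3, 10, 14, 18]. These results concern the stopped sample mean, which is biased in general. Unbiasedness can be secured by a two-stage design [16] in which the pilot sample is discarded, as in [11].

Adaptive variance reduction produces sequences that share only a conditional mean. For these, Wu and Kawai [19] obtain an unbiased output by returning to the start of the stopping batch and generating that batch again. Unbiasedness is also available without regeneration, through predictable weights that sum to one, a device related to [2, 7]. It is therefore natural to ask whether the ability to regenerate has any value and, if so, how much.

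We answer by treating the number of regenerations as a resource. Without any, every unbiased procedure has logarithmic regret, except at two-point laws. One regeneration makes the regret bounded, and we find the optimal constant for each number of regenerations scheduled in advance. By comparison, the regret of the scheme in [19] is at least linear in the target sample size, and that of a discarded pilot is of square-root order. Predictable weights turn out to be suboptimal at every skewed law, even among procedures that never regenerate. Our rule also handles relative precision, which the scheme of [19] does not (see Appendix B.2 there).

Several ingredients come from earlier work. Requiring validity under martingale dependence while measuring efficiency at iid laws is the viewpoint of [13], where it is applied to confidence intervals at first order. Tuning one part of a sample on the other parts is the splitting idea of [1]. Our lower bounds use the integration by parts behind the van Trees inequality [6]. Their limiting case of unlimited regeneration is an iid bound of Bhattacharyya type, akin to [12, 15]. To our knowledge, the bounds for finitely many regenerations, including none, and the rule attaining them are new.

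Sections 2 and 3 describe the procedures and their regret. Section 4 presents the rule and the lower bounds, and Section 5 evaluates them on examples. Section 6 records what remains open. All proofs are in Section 7.

## 2 Preliminaries

As in [5], we work with bounded samples.

**Assumption 2.1.** Samples are produced by a *sampler*, that is, a probability kernel $Q(dx\,|\,x_1,\dots,x_{k-1})$ on $[0,1]$ whose mean is the same number $\mu$ for every finite history.

Any adapted $[0,1]$-valued sequence with $\mathbb E_{k-1}[X_k]=\mu$ defines a sampler, by passing to its natural filtration. The experimenter does not know $Q$ and sees only the values drawn.

**Definition 2.2.** At step $v=1,2,\dots$, a *procedure* selects a parent $\mathrm{pa}(v)\in\{0,\dots,v-1\}$, where $0$ is the initial state. It then draws $X_v$ from $Q$, given the values along the line of ancestors of $v$. It halts at a stopping time $N$ and outputs $\hat\mu$. All decisions may depend on the earlier draws and on an independent random seed.

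A step is a *regeneration* if its parent has been selected before. The procedure is *prescheduled* if the function $\mathrm{pa}$ is non-random, with $N$ and $\hat\mu$ still arbitrary. It is *unbiased* if, for every sampler, $N<\infty$ almost surely and $\mathbb E[\hat\mu]=\mu$.

We write $u\prec v$ if $u\ge1$ is a strict ancestor of $v$, and we call $|v|:=1+\#\{u:u\prec v\}$ the depth of $v$. The permitted number of regenerations is $r$, and $m:=r+1$. The tree of draws has at most $m$ leaves, so at most $m$ draws have any given depth. For the analysis, we continue the draws beyond $N$ within the same allowance.

**Example 2.3.**

(a) The scheme of [19] has $r=1$.

(b) Running $m$ independent copies of the sequence in parallel is prescheduled, with $\mathrm{pa}(v)=\max(v-m,0)$ and $r$ regenerations.

(c) A *predictably weighted average* has $r=0$ and $\hat\mu=\sum_{k\le N}w_kX_k$, where $w_k\ge0$ is chosen before $X_k$ is drawn and $\sum_{k\le N}w_k=1$. It is unbiased.

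## 3 Problem formulation

Fix $p,q\ge0$. Let $P$ be a law on $[0,1]$ with mean $\mu$ and variance $\sigma^2>0$. For a parameter $\lambda\to\infty$, define the target sample size and the *regret* under iid sampling from $P$ by
$$n:=\lambda\sigma^{2p}\mu^{-2q},\qquad R_\lambda(P):=\mathbb E[N]+\frac{n^2}{\sigma^2}\mathbb E[(\hat\mu-\mu)^2]-2n.\tag{3.1}$$
An oracle that averages $n$ samples has regret zero.

With $\lambda=(\Phi^{-1}(1-\delta/2)/\epsilon)^2$, the choices $(p,q)=(1,0)$ and $(1,1)$ correspond to absolute and relative precision $\epsilon$ with error probability $\delta$. With $(p,q)=(1/2,0)$, the quantity (3.1) is the classical regret for the loss $N+\lambda^2(\hat\mu-\mu)^2$.

In terms of the effective sample size $n_e:=\sigma^2/\mathrm{Var}(\hat\mu)$ of an unbiased procedure,
$$R_\lambda(P)=(\mathbb E[N]-n_e)+(n-n_e)^2/n_e.$$
The first term counts wasted samples and is non-negative by the inequality of Wolfowitz [17]. The second penalizes missing the target. A procedure with variance at most $\sigma^2/n$ satisfies $\mathbb E[N]\ge n+R_\lambda(P)$.

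The scheme of [19] draws at least $2L$ samples in order to average $L$ fresh ones. Its regret is thus at least $\mathbb E[2L+n^2/L]-2n\ge(2\sqrt2-2)n$.

To state the results, let $Z(x):=(x-\mu)/\sigma$, $\gamma:=\mathbb E[Z^3]$ and $\kappa:=\mathbb E[Z^4]$. The influence function of $\log n$ is
$$\ell=\rho Z+b,\qquad \rho:=p\gamma-2q\sigma/\mu,\qquad b:=p(Z^2-\gamma Z-1).$$
Here $\mathbb E[b]=\mathbb E[Zb]=0$, and we put
$$\beta^2:=\mathbb E[b^2]=p^2(\kappa-\gamma^2-1),\qquad c_r:=(r+1)\log(1+1/r).$$
For $p>0$, the constant $\beta$ vanishes exactly at two-point laws. The abstract describes the case $(p,q)=(1,0)$.

## 4 The stopping rules

### 4.1 A rule with $r$ regenerations

For a finite set $A$ of draws, let $\bar X_A$, $v_A$ and $t_A$ be the empirical mean, variance and third central moment, all zero if $A$ is empty. Set
$$\mu_A:=\bar X_A+\frac1{|A|+1},\quad \sigma_A^2:=v_A+\frac1{|A|+1},\quad n_A:=\lambda\sigma_A^{2p}\mu_A^{-2q},\quad g_A:=\frac{p\,t_A}{\sigma_A^4}-\frac{2q}{\mu_A}.$$
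The last two estimate $n$ and $\rho/\sigma$. Let $\lambda\ge2$ and $\eta:=\lambda^{-1/8}$. Run $m$ copies in parallel as in Example 2.3 (b), and label the $k$th draw of run $j$ by $(j,k)$.

**Algorithm 1.**

1. Let $A(j)$ consist of the first $\lceil\lambda^{1/2}\rceil$ draws of run $j$, and set
$$\tau_j:=\max\{\lceil\lambda^{1/2}\rceil,\ \lceil(1-\eta)n_{A(j)}/m\rceil\}.$$
The *main sample* is $I:=\{(j,k):k\le\tau_j\}$, and $K:=|I|$.

2. For $u=(j,k)$, let $A_u$ consist of the first $k-1$ draws of run $j$ and the main samples of all other runs. For $z\in\mathbb R$, set
$$H_u(z):=\sum_{v\in A_u}(X_v-z)+\sum_{l<k}(X_{j,l}-z),$$
$$w_u(z):=\frac1{n_{A_u}}\left[1+g_{A_u}\left(\bar X_{A_u}-z-\frac{H_u(z)}{(1-\eta)n_{A_u}}\right)\right].$$
Form the polynomial $\Psi(z):=z+\sum_{u\in I}w_u(z)(X_u-z)$, which has degree at most two.

3. Stop when the total number of draws reaches
$$N:=\max\left\{m\max_j\tau_j+\lceil\lambda^{3/4}\rceil,\ K+\lceil n_I|\Psi'(\bar X_I)|\rceil\right\}.$$

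4. Let the *closing sample* $\mathcal C$ consist of the $L:=N-K\ge2$ draws outside $I$. With $s_{\mathcal C}^2$ its sample variance with divisor $L-1$, output
$$\hat\mu:=\Psi(\bar X_{\mathcal C})-\frac{\Psi''s_{\mathcal C}^2}{2L}.$$

The weights are allowed to depend on the unknown mean through $z$. The ideal output $\Psi(\mu)$ is unbiased but not observable. Since $\Psi$ is a polynomial, the short closing sample can estimate $\Psi(\mu)$ without bias.

**Theorem 4.1.** *Let $r\in\{0,1,\dots\}$.*

*(i) Algorithm 1 is unbiased for every $\lambda\ge2$.*

*(ii) Suppose that, along a single run, $k^{-1}\sum_{i\le k}\mathrm{Var}_{i-1}(X_i)$ converges almost surely to a constant $\sigma^2>0$. Then, as $\lambda\to\infty$, $N/n\to1$ in probability and $\sqrt n(\hat\mu-\mu)/\sigma\to\mathcal N(0,1)$ in law.*

In particular, the error probability tends to $\delta$ for both absolute and relative precision.

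**Theorem 4.2.** *Fix $\sigma_0>0$. Uniformly over laws $P$ with $\sigma\ge\sigma_0$, Algorithm 1 satisfies*
$$R_\lambda(P)\le\beta^2\log\lambda+O(1)\quad\text{if }r=0,\qquad R_\lambda(P)\to c_r\beta^2+2\rho^2\quad\text{if }r\ge1.$$

The two regimes have a common explanation. The weight of a draw may depend on everything except that draw and its descendants, and estimating it from $|A_u|$ samples costs $\beta^2/|A_u|$. With one run, these costs form a harmonic series. With several, the series starts at $rn/m$, and $m\sum_{k\le n/m}(rn/m+k)^{-1}\to c_r$.

### 4.2 Lower bounds

At a single law $P_0$, the fixed sample size $\lceil n\rceil$ has vanishing regret, so a lower bound must involve nearby laws. Fix any non-degenerate law $P_0$ on $[0,1]$ and let
$$P_\theta(dx)\propto e^{\theta_1x+\theta_2x^2}P_0(dx),\qquad\theta\in\mathbb R^2.$$
Let $\pi$ be a probability density on $\mathbb R^2$ that is the square of a compactly supported $C^1$ function. We write $\bar{\mathbb E}$ for the expectation when $\theta\sim\pi$ and the draws are iid from $P_\theta$. We put $\bar R:=\int R_\lambda(P_\theta)\pi(\theta)\,d\theta$.

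**Theorem 4.3.** *Consider any family of unbiased procedures, indexed by $\lambda$, with at most $r$ regenerations.*

*(i) If $r=0$, then $\bar R\ge\bar{\mathbb E}[\beta^2]\log\lambda-O(1)$.*

*(ii) If $1\le r<\infty$ and the procedures are prescheduled, then*
$$\liminf_{\lambda\to\infty}\bar R\ge\bar{\mathbb E}[c_r\beta^2+2\rho^2].$$

*(iii) If $1\le r\le\infty$, then, however the parents are selected,*
$$\liminf_{\lambda\to\infty}\bar R\ge\bar{\mathbb E}\left[\left(1+\frac1{16(r+1)^3}\right)\beta^2+2\rho^2\right].$$
*For $r=\infty$, this requires unbiasedness only under iid sampling.*

By Theorem 4.2, Algorithm 1 attains (i) and (ii) for every $P_0$ and $\pi$ at once. Since $\pi$ may be concentrated arbitrarily near the origin, the constants are also locally minimax.

As $c_r\to1$, the infimum of the limiting regret for procedures that need only be unbiased under iid sampling is $\beta^2+2\rho^2$. A single regeneration comes within the factor $c_1=2\log2$ of this value. By (iii), no finite number reaches it when $\beta>0$.

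The dependence of the weights on $z$ cannot be dropped.

**Proposition 4.4.** *Every family of predictably weighted averages satisfies $\bar R\ge\bar{\mathbb E}[\beta^2+\rho^2]\log\lambda-O(1)$.*

## 5 Illustrations

The table gives the leading term of the regret for absolute precision, where $U$ is uniform on $(0,1)$. The entries are evaluations of the formulas above, not simulations. The second row is the integrand of [19, Section 5.2], for which $\kappa=15/7$ and $\gamma^2=20/49$.

| Law | Predictable weights (lower bound) | $r=0$ | $r=1$ | $r=2$ | $r\to\infty$ |
|---|---|---|---|---|---|
| $U$ | $\frac45\log\lambda$ | $\frac45\log\lambda$ | 1.109 | 0.973 | 0.800 |
| $U^2/2$ | $\frac{56}{49}\log\lambda$ | $\frac{36}{49}\log\lambda$ | 1.835 | 1.710 | 1.551 |
| Bernoulli$(0.1)$ | $\frac{64}9\log\lambda$ | $O(1)$ | 14.222 | 14.222 | 14.222 |

Two classical cases check the limiting constant. Inverse binomial sampling [8] has $(p,q)=(0,1/2)$, and its regret tends to $2(1-\mu)/\mu=2\rho^2$. Formally inserting the normal moments with $(p,q)=(1/2,0)$ gives $\beta^2+2\rho^2=1/2$, the regret found by Woodroofe [18].

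## 6 Concluding remarks

Regeneration is not needed for unbiasedness, but outside two-point laws it is needed for unbiasedness with bounded regret. Among schedules fixed in advance, it is best spent at the initial state, on runs of equal length.

We have not determined the exact constant for a finite number of regenerations with a data-dependent schedule. Our results place the coefficient of $\beta^2$ between $1+1/(16(r+1)^3)$ and $c_r$. Also, the samples are bounded, and the regret is evaluated at iid laws. For a sampler that is still learning, each restart repeats the learning phase, and regenerating from a later state may then be preferable.

## 7 Proofs

Constants $C$ do not depend on $\lambda$. We write $Y=O_*(x)$ if $(\mathbb E|Y|^k)^{1/k}\le C_kx$ for every $k\ge1$, uniformly over the laws and indices under consideration. We use the inequalities of Doob and Burkholder, and the strong law and central limit theorem for bounded martingale differences [9].

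### 7.1 Three identities

Fix $P_0$, $\pi$ and an unbiased procedure with $\bar R<\infty$. Then $\bar{\mathbb E}[N]$ and $\bar{\mathbb E}[\hat\mu^2]$ are finite. Let $\|\cdot\|$ be the $L^2$ norm under $\bar{\mathbb E}$. On the support of $\pi$, the target $n$ is of exact order $\lambda$, and $Z$ and $b$ are uniformly bounded. Write $Z_v:=Z(X_v)$, and similarly $b_v$ and $\ell_v$. Set
$$S:=\sum_{v\le N}Z_v,\qquad B:=\sum_{v\le N}b_v,\qquad D:=\frac{n(\hat\mu-\mu)}\sigma-S.$$

Each $f\in\{Z,b,\ell\}$ has the form $d_1(\theta)(x-\mathbb E_\theta X)+d_2(\theta)(x^2-\mathbb E_\theta X^2)$ with $d=(d_1,d_2)$ smooth. Define
$$\partial_f:=d\cdot\nabla_\theta,\qquad J_f:=\mathrm{div}(\pi d)/\pi\in L^2(\pi),\qquad s_f:=\partial_f\log\sigma.$$
Since $\partial_f\log(dP_\theta/dP_0)=f$, we have $\partial_f\mu=\sigma\mathbb E_\theta[Zf]$ and $\partial_f\log n=\mathbb E_\theta[\ell f]$. With the data held fixed, it follows that
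$$\partial_ZZ_v=-1-s_ZZ_v,\qquad\partial_bZ_v=-s_bZ_v,$$
$$\partial_ZD=N-n+\rho S+(\rho-s_Z)D,\qquad\partial_bD=\beta^2S+(\beta^2-s_b)D.\tag{7.1}$$

**Lemma 7.1.**

*(a) Let $F$ be a function of $\theta$ and the stopped data that is locally Lipschitz in $\theta$, with $\|F\|<\infty$ and $\bar{\mathbb E}|\partial_fF|<\infty$. Then*
$$\bar{\mathbb E}\Big[F\sum_{v\le N}f(X_v)\Big]=-\bar{\mathbb E}[\partial_fF]-\bar{\mathbb E}[FJ_f].$$

*(b) It holds that $\bar R=\|D\|^2$.*

*(c) Let $r<\infty$ and $H\in\mathbb N$, and let $a_1,a_2,\dots$ be real numbers, which may depend on $\theta$. Put*
$$Y_v:=\sum_{u\prec v}a_{|u|}Z_u,\qquad\Gamma_H:=\sum_{v\le N,\ |v|\le H}b_vY_v.$$
*Then $\mathbb E_\theta[D\Gamma_H]=0$ for $\pi$-almost every $\theta$.*

*Proof.* (a) The stopped data have likelihood ratio $\mathcal L_\theta=\prod_{v\le N}(dP_\theta/dP_0)(X_v)$, and $\partial_f\mathcal L_\theta=\mathcal L_\theta\sum_{v\le N}f(X_v)$. For fixed data, $\int\mathrm{div}(\pi F\mathcal L_\theta\,d)\,d\theta=0$. Expand the divergence and integrate over the data. Fubini's theorem applies because $\|\sum_{v\le N}f(X_v)\|^2\le C\bar{\mathbb E}[N]$ by Wald's identity.

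(b) Take $F=D+S$. Then $\mathbb E_\theta[F]=0$ and $\partial_ZF=(\rho-s_Z)F-n$, so (a) gives $\bar{\mathbb E}[FS]=\bar{\mathbb E}[n]$. Hence $\|D\|^2=\|F\|^2-2\bar{\mathbb E}[n]+\bar{\mathbb E}[N]=\bar R$.

(c) Fix $\theta$ with $R_\lambda(P_\theta)<\infty$. Since $b$ is orthogonal to $1$ and $Z$, the kernel
$$Q_t(dx\,|\,x_1,\dots,x_{k-1}):=\Big(1+t\,\mathbf 1(k\le H)\,b(x)\sum_{i<k}a_iZ(x_i)\Big)P_\theta(dx)$$
is a sampler with mean $\mu$ for small $|t|$. Unbiasedness under $Q_t$ says that
$$\mathbb E_\theta\Big[(\hat\mu-\mu)\prod_{v\le N,\ |v|\le H}(1+tb_vY_v)\Big]=0.$$
The product has at most $mH$ bounded factors, so the left side is a polynomial in $t$. Its linear coefficient gives $\mathbb E_\theta[(\hat\mu-\mu)\Gamma_H]=0$. Finally, $S$ and $\Gamma_H$ are terminal values of square-integrable martingales that are orthogonal because $\mathbb E_\theta[Zb]=0$. ∎

### 7.2 Proof of Theorem 4.1

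The quantities $n_A/\lambda$, $\lambda/n_A$ and $|g_A|$ are at most a constant times a fixed power of $|A|+1$. Hence every quantity in Algorithm 1 is bounded by a fixed power of $\lambda$. The variable $N$ is a stopping time, since it is determined by the first $m\max_j\tau_j$ draws and exceeds that number.

With $\xi_v:=X_v-\mu$, expanding $\Psi$ at $\mu$ gives
$$\hat\mu-\mu=\sum_{u\in I}w_u(\mu)\xi_u+\frac{\Psi'(\mu)}L\sum_{v\in\mathcal C}\xi_v+\frac{\Psi''}{2L(L-1)}\sum_{v\ne v'\in\mathcal C}\xi_v\xi_{v'},\tag{7.2}$$
where the last sum is over ordered pairs.

(i) Enlarge the filtration of run $j$ by the whole of the other runs, which are independent of it. Then $\mathbf 1(k\le\tau_j)w_{j,k}(z)$ is predictable, and the $\xi_{j,k}$ remain martingale differences. The first sum in (7.2) is thus a sum of $m$ bounded martingale transforms and has mean zero. We refer to this use of the enlarged filtrations as arguing *run by run*.

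Let $\mathcal H$ be the $\sigma$-field generated by the main sample. Given $\mathcal H$, the polynomial $\Psi$ and the index set $\mathcal C$ are fixed, and the runs continue independently according to $Q$. Therefore $\mathbb E[\xi_v|\mathcal H]=\mathbb E[\xi_v\xi_{v'}|\mathcal H]=0$ for distinct $v,v'\in\mathcal C$. This proves (i).

(ii) Use the same $m$ infinite runs for all $\lambda$. By the strong law, the running mean and variance of each run tend to $\mu$ and $\sigma^2$. Each $A_u$ is a union of initial segments of runs. Hence, almost surely:

- $\tau_j\sim n/m$ and $n_I\sim n$;
- $n/n_{A_u}$ and $g_{A_u}$ are bounded in $u$ and $\lambda$;
- $n/n_{A_u}\to1$ and $\bar X_{A_u}\to\mu$ uniformly as $|A_u|\to\infty$;
- $\max_{u\in I}|H_u(\mu)|=o(\lambda)$.

It follows that $\sum_{u\in I}(nw_u(\mu)-1)^2=o(\lambda)$ and $\max_{u\in I}|w_u'|=O(1/\lambda)$ almost surely. Any square-integrable martingale started at zero satisfies $\mathbb P(\max|M|>x)\le y/x^2+\mathbb P(\langle M\rangle>y)$. Applying this run by run yields
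$$\sum_{u\in I}(nw_u(\mu)-1)\xi_u=o_{\mathbb P}(\lambda^{1/2}),\qquad\sum_{u\in I}w_u'\xi_u=o_{\mathbb P}(1),\qquad\bar X_I-\mu=O_{\mathbb P}(\lambda^{-1/2}).$$
Now
$$\Psi'(\mu)=1-\sum_{u\in I}w_u(\mu)+\sum_{u\in I}w_u'\xi_u,\qquad\Psi''=-2\sum_{u\in I}w_u'.\tag{7.3}$$
So $\Psi'(\mu)=o_{\mathbb P}(1)$ and $\Psi''=O_{\mathbb P}(1)$. Step 3 then gives $L=o_{\mathbb P}(\lambda)$, and thus $N/n\to1$ in probability.

Step 3 also gives $L\ge\lambda^{3/4}$ and $|\Psi'(\mu)|\le L/n_I+O_{\mathbb P}(\lambda^{-1/2})$. Given $\mathcal H$, the last two terms of (7.2) therefore have mean absolute value at most
$$C\big(|\Psi'(\mu)|L^{-1/2}+|\Psi''|/L\big)=o_{\mathbb P}(\lambda^{-1/2}).$$
Using Doob's inequality to replace $\tau_j$ by $n/m$, we obtain
$$\hat\mu-\mu=\frac1n\sum_{j\le m}\sum_{k\le n/m}\xi_{j,k}+o_{\mathbb P}(\lambda^{-1/2}).$$
The martingale central limit theorem and the independence of the runs finish the proof. ∎

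### 7.3 Proof of Theorem 4.2

For fixed $\lambda$, both $N$ and $\hat\mu$ are bounded. Hence $R_\lambda(P_\theta)$ and $\mathbb E_\theta[D^2]$ are continuous in $\theta$. Letting $\pi$ concentrate at the origin in Lemma 7.1 (b), with $P_0=P$, gives $R_\lambda(P)=\mathbb E[D^2]$.

Put $e_u:=nw_u(\mu)-1$. By (7.2) and conditioning on $\mathcal H$,
$$R_\lambda(P)=\mathbb E\Big[\Big(\sum_{u\in I}e_uZ_u\Big)^2\Big]+\mathbb E\Big[\frac{(n\Psi'(\mu)-L)^2}L+\frac{(n\sigma\Psi'')^2}{2L(L-1)}\Big].\tag{7.4}$$
Call an event *negligible* if its probability is $O(\lambda^{-k})$ for every $k$. Such events can be ignored in moment estimates, because all quantities are bounded by a power of $\lambda$.

**Step 1: the weights.** Let $A$ be a random set and $\alpha\ge1$ a number. Suppose that $|A|+1=O_*(\alpha)$, that $(|A|+1)^{-1}=O_*(\alpha^{-1})$, and that $\sum_{v\in A}f(X_v)=O_*(\alpha^{1/2})$ for bounded centered $f$. With a bar denoting an average over $A$, we then have
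$$\frac n{n_A}=1-\bar\ell_A+O_*(\alpha^{-1}),\qquad\frac{n_A}n=1+O_*(\alpha^{-1/2}),\qquad g_A=\frac\rho\sigma+O_*(\alpha^{-1/2}).\tag{7.5}$$
Indeed, $\mu\ge\sigma^2\ge\sigma_0^2$. Taylor's formula therefore applies when $(|A|+1)^{-1}$ and the errors in the first three empirical moments are below a small constant. By Markov's inequality, the complementary event has probability $O(\alpha^{-k})$ for every $k$. On that event, the left sides are bounded by a constant times a power of $|A|+1$.

Let $n_*:=(1-\eta)n$. Applying (7.5) to $A(j)$ with $\alpha=\lambda^{1/2}$ gives
$$\tau_j=n_*/m+O_*(\lambda^{3/4}).\tag{7.6}$$
Outside a negligible event, $n_*/(2m)\le\tau_j\le2n$, so we need only consider $u=(j,k)$ with $k\le2n$. By Burkholder's inequality, (7.5) applies to $I$ with $\alpha=\lambda$, and to $A_u$ with $\alpha_u:=r\lambda+k$. Likewise $H_u(\mu)=O_*(\alpha_u^{1/2})$.

Substitute (7.5) into $w_u(\mu)$. The terms $\pm\rho\bar Z_{A_u}$ cancel, which leaves
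$$e_u=-\bar b_{A_u}-\frac{\rho H_u(\mu)}{\sigma n_*}+O_*(\alpha_u^{-1}).\tag{7.7}$$
In particular, $e_u=O_*(\alpha_u^{-1/2})$.

**Step 2: the closing sample.** With $h_u:=|A_u|+k-1$, the expansion (7.5) gives
$$nw_u'=\frac\rho\sigma\Big(\frac{h_u}{n_*}-1\Big)+O_*(\alpha_u^{-1/2}).$$
Each unordered pair of distinct draws in $I$ contributes two to $\sum_{u\in I}h_u$, so this sum is $K(K-1)$. Also $\sum_{k\le2n}\alpha_u^{-1/2}=O(\lambda^{1/2})$. Burkholder's inequality, run by run, gives $\sum_{u\in I}w_u'\xi_u=O_*(\lambda^{-1/2})$. By (7.3), (7.6) and (7.7),
$$\Psi''=O_*(\lambda^{-1/4}),\qquad\Psi'(\mu)=1-K/n+O_*(\lambda^{-1/2})=\eta+O_*(\lambda^{-1/4}).$$
Consequently,
$$n_I\Psi'(\bar X_I)-n\Psi'(\mu)=(n_I-n)\Psi'(\mu)+n_I\Psi''\cdot(\bar X_I-\mu)=O_*(\lambda^{3/8}).$$
Now $\eta n$ is of order $\lambda^{7/8}$, whereas $m\max_j\tau_j-K=O_*(\lambda^{3/4})$. Outside a negligible event, therefore, $L=\lceil n_I\Psi'(\bar X_I)\rceil\ge\eta n/2$. The second expectation in (7.4) is thus
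$$O(\lambda^{3/4-7/8})+O(\lambda^{3/2-7/4})=O(\lambda^{-1/8}).$$

**Step 3: the case $r=0$.** The first term of (7.4) is the second moment of a martingale. By (7.7), it is at most
$$C+\sum_{2\le k\le2n}\Big(\frac\beta{\sqrt{k-1}}+\frac{C\sqrt k}\lambda+\frac Ck\Big)^2=\beta^2\log\lambda+O(1).$$

**Step 4: the case $r\ge1$.** Define $I^*$, $A_u^*$ and $H_u^*$ by replacing every $\tau_j$ with $\tau^*:=\lfloor n_*/m\rfloor$. Put
$$e_u^*:=-\bar b_{A_u^*}-\frac{\rho H_u^*(\mu)}{\sigma n_*}=O_*(\lambda^{-1/2}).$$
By (7.6) and Burkholder's inequality, the replacement changes centered sums by $O_*(\lambda^{3/8})$ and cardinalities by $O_*(\lambda^{3/4})$. Hence $e_u-e_u^*=O_*(\lambda^{-5/8})$. For each $j$, the Cauchy–Schwarz inequality gives
$$\sum_{k\le2n}\mathbb E\big[(\mathbf 1(k\le\tau_j)e_u-\mathbf 1(k\le\tau^*)e_u^*)^2\big]\le C\lambda^{-1/4}+2\big(\mathbb E|\tau_j-\tau^*|\big)^{1/2}\Big(\sum_{k\le2n}\mathbb E[(e_u^*)^4]\Big)^{1/2},$$
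which is $O(\lambda^{-1/8})$. Arguing run by run, $\sum_{u\in I}e_uZ_u$ is therefore within $o(1)$ in $L^2$ of
$$-\sum_{u\in I^*}\frac{Z_u}{|A_u^*|}\sum_{v\in A_u^*}b_v-\frac\rho{n_*}\sum_{u\ne v\in I^*}Z_uZ_v.$$
For distinct indices, the products $Z_ub_v$ over ordered pairs and $Z_uZ_v$ over unordered pairs are mutually orthogonal. The second moment of the last display is therefore
$$\beta^2m\sum_{k=1}^{\tau^*}\frac1{r\tau^*+k-1}+2\rho^2\,\frac{m\tau^*(m\tau^*-1)}{n_*^2}\longrightarrow c_r\beta^2+2\rho^2.\qquad∎$$

### 7.4 Proofs of Theorem 4.3 and Proposition 4.4

We may restrict attention to those $\lambda$ with $\bar R\le\lambda^{1/4}$. Then $\|S\|^2=\bar{\mathbb E}[N]\le C\lambda$.

We first show that $N$ is close to $n$. Let $\phi$ be $(N-n)/\sqrt\lambda$ truncated to $[-1,1]$. Then $|\partial_Z\phi|\le C\sqrt\lambda$ and $\phi\cdot(N-n)\ge|N-n|-\sqrt\lambda$. Lemma 7.1 (a) with $F=\phi D$ and $f=Z$, together with (7.1), gives
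$$\bar{\mathbb E}|N-n|\le C\sqrt\lambda\,(1+\|D\|)=O(\lambda^{5/8}).\tag{7.8}$$
Let $k_1:=\lfloor\frac12\min n\rfloor$ and $\Lambda:=\lceil2\max n\rceil$, with the extrema taken over the support of $\pi$. By (7.8), the event $\{k_1\le N\le\Lambda\}$ fails with probability $O(\lambda^{-3/8})$.

All parts of the theorem use the following identity, for suitable choices of $T$:
$$\bar R=\|D+T\|^2-2\bar{\mathbb E}[DT]-\|T\|^2.\tag{7.9}$$

**Proof of Theorem 4.3 (i).** Take $a_k:=\mathbf 1(k\le k_1)/k$ and
$$M:=\sum_{k\le N}a_kZ_k,\qquad T:=\sum_{k\le N}a_kZ_k\sum_{i\le k}b_i.$$
Then $MB-T=\sum_{v\le N}b_vY_v$. The $Y_v$ are bounded for fixed $\lambda$, so this is the $L^2$ limit of $\Gamma_H$ as $H\to\infty$. Lemma 7.1 (c), followed by (a) with $F=DM$ and $f=b$, yields
$$\bar{\mathbb E}[DT]=\bar{\mathbb E}[DMB]=-\bar{\mathbb E}[\beta^2SM]-\bar{\mathbb E}[DM(J_b+\beta^2-2s_b)].\tag{7.10}$$
The variables $S$, $M$ and $T$ are stopped martingales. Summing the covariances of their increments gives $\mathbb E_\theta[M^2]\le C$, $|\mathbb E_\theta[TM]|\le C\sum_kk^{-3/2}$, and
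$$\mathbb E_\theta[SM]\ge\mathbb P_\theta(N\ge k_1)\log k_1,\qquad\mathbb E_\theta[T^2]\le\sum_{k\le k_1}\frac{\beta^2k+C}{k^2}\le\beta^2\log\lambda+C.$$
Writing $D=(D+T)-T$, the last term of (7.10) is at most $C(1+\|D+T\|)$ in absolute value. By (7.9),
$$\bar R\ge\|D+T\|^2-C\|D+T\|+\bar{\mathbb E}[\beta^2]\log\lambda-C.$$
The sum of the first two terms is bounded below by a constant. ∎

**Proof of Proposition 4.4.** Put $F_k:=\mathbf 1(N\ge k)(nw_k-1)$ and $\omega:=\beta^2+\rho^2=\mathbb E_\theta[\ell^2]$. Then $D=\sum_kF_kZ_k$, so $\bar R=\sum_k\|F_k\|^2$. Moreover, $\partial_\ell F_k=\omega(F_k+\mathbf 1(N\ge k))$. Since $F_k$ is predictable and vanishes on $\{N<k\}$,
$$\bar{\mathbb E}\Big[F_k\sum_{v\le N}\ell_v\Big]=\bar{\mathbb E}\Big[F_k\sum_{v<k}\ell_v\Big].$$
Lemma 7.1 (a) and the Cauchy–Schwarz inequality give, for $k\le k_1$,
$$\|F_k\|\big((k\,\bar{\mathbb E}[\omega])^{1/2}+C\big)\ge\bar{\mathbb E}[\omega]-C\lambda^{-3/8}.$$
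If $\bar{\mathbb E}[\omega]>0$, squaring and summing over $k\le k_1$ proves the claim. Otherwise it follows from $\bar R\ge0$. ∎

**Preparation for (ii) and (iii).** We may pass to a sequence along which $\|D\|$ is bounded. Let $a_k:=a(k/n)$, where
$$a(h):=\max\{1,(1-1/m+h)^{-1}\}\ \text{ in (ii)},\qquad a\equiv1\ \text{ in (iii)}.$$
Put $\chi:=\mathbf 1(N\le\Lambda)$, which does not depend on $\theta$, and
$$\tilde S:=\frac S{\sqrt n},\quad\tilde B:=\frac B{\sqrt n},\quad\tilde M:=\frac1{\sqrt n}\sum_{v\le N}a_{|v|}Z_v,\quad\tilde\Gamma:=\frac{\Gamma_\Lambda}n,\quad\Delta:=\frac{N-n}{\sqrt n}.$$
Let $S_0,B_0,M_0,\Gamma_0$ be the first four quantities with $N$ replaced by $\lfloor n\rfloor$. We write $F\approx F'$ if $\bar{\mathbb E}|F-F'|^k\to0$ for every $k$.

By Burkholder's inequality, $\chi\tilde S$, $\chi\tilde B$, $\chi\tilde M$, $S_0$, $B_0$ and $M_0$ are $O_*(1)$. By (7.8), $\|\tilde S-S_0\|^2\le C\lambda^{-1}\bar{\mathbb E}[|N-n|+1]\to0$, and similarly for the other two sums. Hence
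$$\chi\tilde S\approx S_0,\qquad\chi\tilde B\approx B_0,\qquad\chi\tilde M\approx M_0.$$

For $r<\infty$, we also need to control $Y_v$. Split the draws into at most $m$ chains: the first draw and each regeneration start a chain, and any other draw joins the chain of its parent. Each chain is a path, and membership in it is predictable. The ancestors of $v$ meet each chain in an initial segment, so $|Y_v|$ is at most a sum of $m$ martingale maxima, one for each chain. The inequalities of Burkholder and Doob give
$$Y^*:=\max_{|v|\le\Lambda}|Y_v|=O_*(\lambda^{1/2}),\qquad\mathbb E_\theta\Big[\max_{v\le n}Y_v^2\Big]\le4mn\ \text{ if }a\equiv1.\tag{7.11}$$
Thus $\tilde\Gamma$ and $\Gamma_0$ are $O_*(1)$, and
$$\|\tilde\Gamma-\Gamma_0\|^2\le C\lambda^{-2}\,\bar{\mathbb E}\big[\min(|N-n|+1,m\Lambda)(Y^*)^2\big]\to0.$$
It follows that $\chi\tilde\Gamma\approx\Gamma_0$ and, by Lemma 7.1 (c),
$$\bar{\mathbb E}[D\Gamma_0]\to0.\tag{7.12}$$

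Next let $\delta_f:=-n^{-1/2}\partial_f$. Applying Lemma 7.1 (a) to $F/\sqrt n$ gives
$$\bar{\mathbb E}[F\tilde S]=\bar{\mathbb E}[\delta_ZF]+o(1),\qquad\bar{\mathbb E}[F\tilde B]=\bar{\mathbb E}[\delta_bF]+o(1),\tag{7.13}$$
provided that $\lambda^{-1/2}\bar{\mathbb E}[|F|(1+|J_Z|+|J_b|)]\to0$. This proviso holds when $F$ is $O_*(1)$ or is $D$ times an $O_*(1)$ variable, because $J_f$ depends on $\theta$ alone. It holds for $F=\chi\rho\Delta$ because $\chi N/n\approx1$.

By (7.1) and the boundedness of $\partial_ba_k$,
$$\delta_ZD=-\Delta-\rho\tilde S+O(\lambda^{-1/2}|D|),\qquad\delta_bD=-\beta^2\tilde S+O(\lambda^{-1/2}|D|),$$
$$\chi\delta_Z\tilde S\approx1,\qquad\chi\delta_b\tilde S\approx0,\qquad\chi\delta_b\tilde M\approx0,\qquad\chi\delta_Z\Delta\approx\rho.$$
The second formula of (7.13), with $F=\chi D\tilde M$, now gives
$$\bar{\mathbb E}[DM_0B_0]=-\bar{\mathbb E}[\beta^2S_0M_0]+o(1)=-\bar{\mathbb E}\Big[\frac{\beta^2}n\sum_{v\le n}a_{|v|}\Big]+o(1).\tag{7.14}$$
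The first formula, with $F=\chi\rho D\tilde S$, gives
$$\bar{\mathbb E}[\chi\rho D(\tilde S^2-1)]=-\bar{\mathbb E}[\chi\rho\Delta\tilde S]-\bar{\mathbb E}[\rho^2]+o(1).$$
With $F=\chi\rho\Delta$, it gives $\bar{\mathbb E}[\chi\rho\Delta\tilde S]\to\bar{\mathbb E}[\rho^2]$. For $T_2:=\rho(S_0^2-1)$, we conclude that
$$\bar{\mathbb E}[DT_2]\to-2\bar{\mathbb E}[\rho^2],\qquad\|T_2\|^2\to2\bar{\mathbb E}[\rho^2].\tag{7.15}$$

**Proof of Theorem 4.3 (ii).** Take $T:=T_1+T_2$, where
$$T_1:=M_0B_0-\Gamma_0=\frac1n\sum_{u,v\le n,\ u\not\prec v}a_{|u|}Z_ub_v.$$
The coefficients are non-random given $\theta$, because the procedure is prescheduled. The terms with $u=v$ have total norm $O(\lambda^{-1/2})$. The orthogonality noted at the end of Section 7.3 therefore gives $\bar{\mathbb E}[T_1T_2]\to0$ and
$$\mathbb E_\theta[T_1^2]=\frac{\beta^2}n\sum_{v\le n}\Big(a_{|v|}^2-\int_0^{|v|/n}a(s)^2\,ds\Big)+o(1),$$
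uniformly in $\theta$. Here we used that the ancestors of $v$ have depths $1,\dots,|v|-1$.

Combining this with (7.9), (7.12), (7.14) and (7.15), we obtain
$$\bar R\ge\bar{\mathbb E}\Big[\frac{\beta^2}n\sum_{v\le n}G(|v|/n)+2\rho^2\Big]+o(1),\qquad G(h):=2a(h)-a(h)^2+\int_0^ha(s)^2\,ds.$$
The function $G$ is increasing, since $a$ is non-increasing and $a\ge1$. At most $m$ draws have any given depth, so the $i$th smallest depth is at least $i/m$. Hence $n^{-1}\sum_{v\le n}G(|v|/n)$ is, up to $o(1)$, at least
$$m\int_0^{1/m}G(h)\,dh=m\int_0^{1/m}\big[2a(h)-(1-1/m+h)a(h)^2\big]dh=m\int_0^{1/m}\frac{dh}{1-1/m+h}=c_r.\qquad∎$$

**Proof of Theorem 4.3 (iii).** Here $M_0=S_0$. Take $T:=S_0B_0+T_2$, so that $\|T\|^2\to\bar{\mathbb E}[\beta^2+2\rho^2]$. By (7.9), (7.14) and (7.15),
$$\bar R=\|D+T\|^2+\bar{\mathbb E}[\beta^2+2\rho^2]+o(1).\tag{7.16}$$
This derivation does not use Lemma 7.1 (c), so it settles the case $r=\infty$ under iid unbiasedness alone.

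Now let $r<\infty$, and put
$$V_1:=n^{-3/2}\sum_{v\le N}Y_v,\qquad V_2:=n^{-3/2}\sum_{v\le N}(|v|-1)b_v.$$
Both $\chi V_1$ and $\chi V_2$ are $O_*(1)$. Differentiating $\mathbb E_\theta[b]=0$ shows that the bounded functions $\partial_bb+\beta^2$ and $\partial_Zb$ are centered. Also $\partial_ZY_v=-(|v|-1)-s_ZY_v$ and $\partial_bY_v=-s_bY_v$. Bounding the centered sums by Burkholder's inequality and (7.11), we find
$$\chi\delta_b\tilde\Gamma\approx\chi\beta^2V_1,\qquad\chi\delta_ZV_1\approx\frac\chi{n^2}\sum_{v\le N}(|v|-1),\qquad\chi\delta_Z\tilde\Gamma\approx\chi V_2,\qquad\chi\delta_ZV_2\approx0.$$
Since $\sum_{v\le N}(|v|-1)\ge N^2/(2m)-N$, two applications of (7.13) give
$$\bar{\mathbb E}[S_0B_0\Gamma_0]=\bar{\mathbb E}[\chi\beta^2V_1\tilde S]+o(1)\ge\frac{\bar{\mathbb E}[\beta^2]}{2m}+o(1).$$
Two further applications give
$$\bar{\mathbb E}[T_2\Gamma_0]=\bar{\mathbb E}[\chi\rho V_2\tilde S]+o(1)=o(1).$$
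With (7.12), it follows that $\bar{\mathbb E}[(D+T)\Gamma_0]\ge\bar{\mathbb E}[\beta^2]/(2m)+o(1)$. By (7.11), $\|\Gamma_0\|^2\le4m\,\bar{\mathbb E}[\beta^2]$. The Cauchy–Schwarz inequality yields $\|D+T\|^2\ge\bar{\mathbb E}[\beta^2]/(16m^3)+o(1)$, and (7.16) completes the proof. ∎
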